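# A Sharp Threshold for Adaptation in Linear Learning, and the Optimality of Norman's Reinforcement Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Norman's (1964) linear model of free-responding, a reward strengthens the rewarded response and also has a nonspecific effect. We show that this second effect governs adaptation to schedules that depend on the learner's history. For a response class closed under generalization, and under mild bounds on the parameters, we find the worst-case long-run regret up to absolute constants. It has a threshold where the nonspecific effect is half the square of the learning rate. We then consider all linear operator models with a fixed number $K$ of responses, a uniform start, and constant learning rates that tend to zero as the number $N$ of trials grows. Their least worst-case regret is asymptotic to $\sqrt{2(K-1)N\log K}$. Every model that attains it has Norman's form to leading order and lies at the threshold. On Lipschitz schedules that change occasionally, a tuned model with narrow generalization attains the minimax order of regret far below the threshold.

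## INTRODUCTION

An animal on a reinforcement schedule chooses when to respond, and the schedule decides which interresponse times (IRTs) are rewarded. Norman (1964) rejected earlier theories of this situation because they predicted maladaptive timing. He showed that a locality assumption forces the learning operators to be linear, as in the models of Bush and Mosteller (1955). He then added two assumptions on psychological grounds: reward has a nonspecific effect besides strengthening the rewarded IRT, and non-reward has a much smaller effect than reward. He offered the model only for *simple contingent* schedules, where the chance of reward depends on the current IRT alone, and he judged its capacity to adapt only qualitatively.

We ask how well a linear learner can adapt, on which schedules, and with which operators. Our measure is regret, the expected number of rewards lost in comparison with the best response.

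The closest results on linear models concern fixed reward probabilities. Norman (1968) showed that a slow two-choice learner rarely settles on the worse response. Lamberton and Pagès (2008) obtained almost sure convergence by adding a small penalty. Gadat, Panloup, and Saadane (2018) also penalized success, which amounts to Norman's nonspecific effect, and proved a regret bound of $31.1\sqrt{2N}$ for two responses with decreasing steps. Outside the linear class, Beggs (2005) proved a long-run guarantee for the Erev–Roth rule. Nonlinear algorithms achieve $O(\sqrt{KN\log K})$ on arbitrary schedules (Auer et al., 2002), and even $O(\sqrt{KN})$ (Audibert and Bubeck, 2010). We know of no earlier bound of order $\sqrt N$ on arbitrary schedules for a linear operator model.¹

Chapter II proves such a bound for Norman's model. With two responses and rates tuned to $N$, it is $1.18\sqrt N+O(1)$. Chapter III shows, for response classes closed under generalization, that its hypothesis is sharp. Chapter IV contains the main result: among all slow linear models with finitely many responses, worst-case optimality forces both of Norman's psychological assumptions and fixes the size of the nonspecific effect. Chapter V returns to a continuum of IRTs and to schedules that are simple contingent between changes.

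## CHAPTER I

### Assumptions of the Model; Schedules; Regret

Responses lie in a Borel set $X\subset[0,\infty)$, possibly finite. We write $I(f)=\int f\,dI$. Given the past, the $n$th response $t_n$ has distribution $I_n$. It is reinforced ($k_n=1$) with probability $u_n(t_n)$, and otherwise $k_n=0$. A *schedule* is any measurable rule for choosing $u_n:X\to[0,1]$ from the earlier responses and outcomes. It is simple contingent if $u_n$ is one fixed function.

Norman's model is

$$
I_{n+1}=\begin{cases}(1-\theta_0)I_n+\theta_0F_0,&k_n=0,\\[2pt]
(1-\theta_1)I_n+\theta_1\big[(1-\alpha)F_1+\alpha L(\cdot,t_n)\big],&k_n=1.\end{cases}\tag{1}
$$

Here $F_0$ and $F_1$ are fixed distributions, and the kernel $L$ describes generalization from the reinforced response. We assume $0\le\theta_0\le\theta_1\le\frac12$, $\theta_1>0$, and $0<\alpha\le1$. Put

$$\theta=\alpha\theta_1,\qquad \epsilon=1-\alpha+\theta_0/\theta_1 .$$

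Thus $\theta$ is the specific effect of reward, and $\epsilon$ is the relative size of the other effects.

For a weight function $\phi:X\to[0,1]$ with $I_1(\phi)>0$, define

$$
a_n=\frac{I_n(u_n\phi)}{I_n(\phi)},\qquad r_n=I_n(u_n),\qquad R_N(\phi)=E\sum_{n=1}^N(a_n-r_n).
$$

When $\phi$ is the indicator of a set $A$ we write $R_N(A)$. Then $a_n$ is the chance of reward for a response in $A$, and $r_n$ is the learner's actual chance. For a single response this is the usual pseudo-regret.²

Throughout, $\Delta$ denotes the change on trial $n$, and $E_n$ denotes expectation given the preceding trials. We often omit the index $n$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

## CHAPTER II

### Adaptation on Every Schedule

Our tool is the digamma function $\psi=\Gamma'/\Gamma$. It is increasing and concave on $(0,\infty)$, and

$$\psi(z+1)-\psi(z)=\frac1z,\qquad \psi'(z)>\frac1z,\qquad \big(z-\tfrac12\big)\psi'(z)<1.\tag{2}$$

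The inequalities follow by comparing $\psi'(z)=\sum_{j\ge0}(z+j)^{-2}$ with telescoping series. Put $\beta=\theta/(1-\theta_1)$ and $\ell_k=-\log(1-\theta_k)$.

**Theorem 1.** *Suppose that $\int\phi\,dL(\cdot,t)\ge(1-\lambda)\phi(t)$ for all $t$, where $0\le\lambda\le1$, and that*

$$\min\{I_1(\phi),\,F_0(\phi),\,(1-\alpha)F_1(\phi)\}\ge\beta/2.\tag{3}$$

*Then on every schedule*

$$
R_N(\phi)\le\frac1\beta\min\Big\{\log\frac{1-\beta/2}{I_1(\phi)-\beta/2},\ 2+\log\frac1\theta\Big\}+N\Big(\lambda+\max\Big\{\frac{\ell_0}\beta,\ \frac{\ell_1}\beta-1\Big\}\Big).
$$

*Proof.* Let $w_n=(I_n(\phi)-\beta/2)/\theta$ and $\Psi(w)=\psi(w+\frac12)$. By (1) and (3),

$$w_{n+1}\ge(1-\theta_{k_n})w_n+k_n(1-\lambda)\phi(t_n).$$

In particular $w_n\ge0$ for all $n$. Also $(1-\theta_1)w_n+\frac12=I_n(\phi)/\beta$.

Concavity and (2) give $\psi(z+s)\ge\psi(z)+s/z$ for $0\le s\le1$. Since $\Psi'(w)<1/w$, multiplying $w$ by $1-\theta_k$ lowers $\Psi$ by at most $\ell_k$. Hence

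$$\Delta\Psi(w)\ge-\ell_{k_n}+(1-\lambda)\beta\,\frac{k_n\phi(t_n)}{I_n(\phi)},$$

and so

$$E_n\Delta\Psi(w)\ge(1-\lambda)\beta a_n-r_n\ell_1-(1-r_n)\ell_0 .\tag{4}$$

Now $w_n\le\bar w=(1-\beta/2)/\theta$. The total increase of $\Psi$ is therefore at most $\log(\bar w/w_1)$. It is also at most $\psi(1/\theta)-\psi(\frac12)\le2+\log(1/\theta)$. Summing (4) completes the proof. ∎

The theorem covers Norman's scale-invariant kernels. Suppose $L(\cdot,t)$ is the law of $te^\xi$, with $\xi$ symmetric and $|\xi|\le h\le b$. Put $\phi(t)=\cos\big(\pi\log(t/t_*)/(2b)\big)$ when $|\log(t/t_*)|\le b$, and $\phi(t)=0$ otherwise. The addition formula for the cosine shows that $\lambda=1-\cos(\pi h/(2b))$ is admissible.

Next take $K$ responses, $L(\cdot,t)$ the point mass at $t$, and $I_1,F_0,F_1$ uniform. Choose

$$\theta_0=0,\qquad \beta=\sqrt{\frac{2\log K}{(K-1)N}},\qquad 1-\alpha=\frac{K\beta}2 .\tag{5}$$

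Then $\ell_1=\log(1+\beta/\alpha)$, so $\ell_1/\beta-1=(K-1)\beta/2+O_K(\beta^2)$. For every response $i$ and every schedule,

$$R_N(\{i\})\le\sqrt{2(K-1)N\log K}+O_K(1).\tag{6}$$

## CHAPTER III

### The Threshold; Schedules That Exploit the Learner

Call a set $A$ *closed* if $L(A,t)=1_A(t)$ for all $t$. Every set is closed when there is no generalization. If generalization stays within bins of IRTs, every union of bins is closed. For a closed set put

$$
c=\frac{(1-\alpha)F_1(A)}{\theta},\qquad c_0=\frac{\theta_0F_0(A)}{\theta^2},\qquad
\delta=\big(\tfrac12-c\big)^+,\qquad \Lambda=\epsilon+\frac{\delta^2}{1+c_0}.
$$

With $p=I_n(A)$ and $x=p/\theta$, equation (1) becomes

$$\Delta x=1_A(t_n)+\theta_1(c-x)\ \text{ if }k_n=1,\qquad \Delta x=\theta c_0-\theta_0x\ \text{ if }k_n=0.\tag{7}$$

The last condition in (3) reads $(1-\theta_1)c\ge\frac12$. The next theorem shows that $\frac12$ is the right number, and that the worst long-run regret per trial has the order of $\Lambda$.³

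**Theorem 2.** *Let $A$ be closed, with $I_1(A)>0$ and $I_1(A),F_0(A),F_1(A)\le\frac12$. There are absolute constants $\gamma$ and $C$ such that:*

*(a) Some schedule has $R_N(A)\ge\gamma\Lambda N-C\theta_1^{-1}\log(1/\theta_1)$ for all $N$.*

*(b) If also $I_1(A),F_0(A)\ge\theta$, then every schedule has $R_N(A)\le C\Lambda N+C\theta_1^{-1}\log(1/I_1(A))$.*

For example, fix $c$, $c_0$, and positive values of $F_0(A)$ and $F_1(A)$, and let $\theta\to0$. The worst long-run regret is of order $\theta$ if $c\ge\frac12$. It stays bounded away from zero if $c<\frac12$.

We need one lemma for each bound.

**Lemma 1.** *Let $x\ge0$, let $m=0$ or $m\ge1$, and suppose $z=x+m\ge\frac14$. For $0\le\delta\le\frac12$,*

$$\big(x-\tfrac12+\delta\big)\psi'(z)\le\frac xz+\frac{C\delta^2}{1+m}.$$

*Proof.* Let $m\ge1$. We may assume that the left side is positive. By (2), it exceeds $x/z$ by at most

$$\frac{\delta z-m/2}{z(z-\frac12)}\le\frac{2(\delta z-m/2)^+}{z^2}\le\frac{\delta^2}m .$$

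Let $m=0$. The function $1-(z-\frac12)\psi'(z)$ is positive. It is asymptotic to $1/(12z^2)$, because $\psi'(z)=z^{-1}+\frac12z^{-2}+\frac16z^{-3}+O(z^{-5})$. It is therefore at least $\gamma\psi'(z)^2$ on $[\frac14,\infty)$. The left side is thus at most $1+\delta\psi'-\gamma\psi'^2\le1+\delta^2/(4\gamma)$. ∎

**Lemma 2.** *Let $0<\delta\le\frac12$, $c_0\ge0$, and $m=16(1+c_0)/\delta$. There is an increasing concave $C^1$ function $f$ on $[0,\infty)$, with $0\le f(x)\le4+2\log^+x$ and $xf'(x)\le2$, such that:*

*(i) $(x+1+c_0)f'(x)\le1-\delta/4$ for $x<m/2$.*

*(ii) $(x-1-c_0)f'(x)\ge1+\delta/4$ for $x>2m$.*

*(iii) Let $m/2\le x\le2m$ and $s\ge0$. If $|\xi|\le1$, $E\xi\le\theta(\frac12-\delta+s)$, and $E\xi^2\ge\theta x(1-\delta/4)$, then*
$$Ef(x+\xi)-f(x)\le\theta\big(s-\delta/(8m)\big).$$

*Proof.* Let $f(0)=0$. Let $xf'(x)$ equal $4^{1-\delta}x/m$ on $[0,m/4]$, equal $(x/m)^\delta$ on $[m/4,4m]$, and equal $4^\delta$ beyond $4m$. Then $f'$ is continuous, nonincreasing, and at most $4/m$. This gives the stated bounds, and also $(1+c_0)f'\le\delta/4$. Parts (i) and (ii) follow from $2^{-\delta}\le1-\delta/2$ and $2^\delta\ge1+\delta/2$.

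In (iii), we have $-f''\ge(1-\delta)(1-2/x)f'(x)/x$ throughout $[x-1,x+1]$. By Taylor's theorem the expected increment is at most

$$\theta f'(x)\Big[\tfrac12-\delta+s-\tfrac12(1-\delta)(1-2/x)(1-\delta/4)\Big]\le\theta f'(x)(s-\delta/4),$$

since $1/x\le\delta/8$. Finally, $1/(2m)\le f'(x)\le1$. ∎

*Proof of Theorem 2.* The definitions of $c$ and $c_0$ show that, when $\alpha\ge\frac12$,

$$c_0\ge1\ \text{ or }\ \delta<\tfrac14\quad\Longrightarrow\quad\theta\le2\epsilon.\tag{8}$$

**Upper bound.** Since $R_N\le N$, we may assume $\Lambda\le1/64$. One of the alternatives in (8) then holds, so $\theta_1\le4\epsilon\le1/16$.

Put $m=c_0$ if $c_0\ge1$, and $m=0$ otherwise. Then $z=x+m\ge\frac14$ on all trials. Indeed, when $m=0$ we have $x_1\ge1$, and (7) moves $x$ toward $c>\frac14$ or toward $F_0(A)/\theta\ge1$, apart from upward jumps.

Let $y=z-\theta_1(x-\frac12+\delta)$, so that $|y-z|\le2\theta_1z$. After reinforcement the new value of $z$ is at least $y+1_A(t_n)$. After non-reinforcement it is at least $z+\theta m-\theta_0x$. The functions $z\psi'(z)$ and $z^2\psi''(z)$ are bounded on $[\frac18,\infty)$. Taylor's theorem, (2), and Lemma 1 therefore give

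$$
\begin{aligned}
E_n\Delta\psi(z)&\ge\frac{\theta xa}y+r\big[\psi(y)-\psi(z)\big]+(1-r)\big[\psi(z+\theta m-\theta_0x)-\psi(z)\big]\\
&\ge\theta\Big[\frac{ax}z-r\big(x-\tfrac12+\delta\big)\psi'(z)+(1-r)\frac mz\Big]-C\theta\epsilon\\
&\ge\theta\Big[(a-r)\frac xz+(1-r)\frac mz\Big]-C\theta\Lambda\ \ge\ \theta(a-r)-C\theta\Lambda .
\end{aligned}
$$

The total increase of $\psi(z)$ is at most $C\log(1/I_1(A))$. Summation proves (b).

**Lower bound, first schedule.** Take $u=\frac12 1_A$, so that $a-r=(1-p)/2$. After reinforcement, $\Delta p\le\theta_1(1-p)-(1-\alpha)\theta_1/2$. After non-reinforcement, $\Delta p\le\theta_0(1-p)-\theta_0/2$. Hence

$$E_n\Delta p\le2\theta_1(1-p)-\epsilon\theta_1/4 .$$

Also $1-p_n\ge\frac12(1-\theta_1)^{n-1}$. Summing each of these inequalities gives

$$R_N(A)\ge\frac{\epsilon N}{16}-\frac1{\theta_1},\qquad R_N(A)\ge\frac18\min\Big(N,\frac1{\theta_1}\Big).\tag{9}$$

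Let $\rho=\delta^2/(128(1+c_0))$, and let $h\le\frac14$ be a small absolute constant, fixed below. If $\epsilon\ge h^2$ or $\rho\le2\epsilon$, then (9) proves (a). Assume from now on that $\epsilon<h^2$ and $\rho>2\epsilon$.

**Second schedule, for $\theta\le\rho$.** Take $m$ and $f$ from Lemma 2, so that $\rho=\delta/(8m)$. Reinforce

- exactly the responses in $A$, when $x<m/2$;
- every response, when $m/2\le x\le2m$;
- exactly the responses outside $A$, when $x>2m$.

This is a schedule, because $x$ is determined by the history. Since $\theta m\le\delta/8$, equation (7) keeps $p\le\frac12$ on all trials. We claim that in every state

$$\theta(a-r)-E_n\Delta f(x)\ge\theta\rho.\tag{10}$$

If $x<m/2$, then $a-r=1-p$ and $E_n\Delta x\le\theta(1-p)(x+1+c_0)$. If $x>2m$, then $a-r=-(1-p)$ and $E_n\Delta x\le-\theta(1-p)(x-1-c_0)$. In both cases, concavity and (i) or (ii) make the left side of (10) at least $\theta\delta/8$.

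In the middle range, $a=r$, $|\Delta x|\le1$, and $E_n\Delta x\le\theta c$. Also $E_n(\Delta x)^2\ge p(1-p)\ge\theta x(1-\delta/4)$. So (iii), with $s=0$, gives (10).

Summing (10) yields $R_N(A)\ge\rho N-(4+2\log(1/\theta))/\theta$, which proves (a) in this case.

**Third schedule, for $\theta>\rho$.** Now (8) forces $c_0<1$ and $\delta\ge\frac14$, so $\theta>2^{-12}$. Reinforce exactly $A$ when $p<h$, and exactly its complement otherwise. Then $p\le\frac34$ always, and

$$E_n\Delta\log(p+h)\le\begin{cases}h+h\log(2/h),&p<h,\\ h-\theta/8,&p\ge h.\end{cases}$$

For small enough $h$, summation shows that the expected number of trials with $p\ge h$ is at most $N/4+C$. Every other trial has regret at least $\frac34$. Thus $R_N(A)\ge N/4-C$. ∎

Without the nonspecific effect of reward, no tuning achieves order $\sqrt N$.

**Corollary 1.** *Let $\alpha=1$, and fix a closed set $A$ with $I_1(A),F_0(A)\in(0,\frac12]$. For large $N$, the infimum over $\theta_0,\theta_1$ of the worst value of $R_N(A)$ lies between $\gamma N^{2/3}(\log N)^{-1/3}$ and $CN^{2/3}$. The constants depend only on $I_1(A)$ and $F_0(A)$.*

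*Proof.* For the upper bound, use (b) with $\theta_1=N^{-2/3}$ and $\theta_0=1/N$. For the lower bound, suppose that the worst regret $R$ is at most $N^{2/3}$. By (9), $1/\theta\le CR$ and $\epsilon\le CR/N$. Hence $c_0\le\epsilon/\theta\le CR^2/N$. Part (a), with $\delta=\frac12$, gives $N\le CR(1+R^2/N)\log N$. ∎

## CHAPTER IV

### Determination of the Best Linear Operators

We now drop assumption (1) and allow every linear model on responses $1,\dots,K$. Each response $j$ and outcome $k$ has its own operator, the same on every trial:

$$p_i\ \longmapsto\ (1-\omega_k(j))\,p_i+\omega_k(j,i),\qquad \omega_k(j,i)\ge0,\quad \omega_k(j)=\sum_i\omega_k(j,i)<1 .$$

The initial distribution is uniform. In this chapter $\theta$ denotes the largest learning rate, $\max_{j,k}\omega_k(j)$. Let $R_N^*$ be the supremum of $R_N(\{i\})$ over all responses $i$ and all schedules.

**Theorem 3.** *Fix $K\ge2$. For each $N$ choose a linear model, in such a way that $\theta\to0$. Then*

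$$\liminf_{N\to\infty}\frac{R_N^*}{\sqrt{2(K-1)N\log K}}\ge1 .$$

*The ratio tends to 1 for Norman's model with the parameters (5). Whenever it tends to 1, we have, for all $j$ and all $i\ne j$,*

$$
\omega_1(j,j)\sim\theta\sim\sqrt{\frac{2\log K}{(K-1)N}},\qquad \omega_1(j,i)\sim\frac{\theta^2}2,\qquad \omega_0(j)=o(\theta).\tag{11}
$$

The last two relations are Norman's two assumptions. Reward of one response must add a nonspecific amount to every other response, and non-reward must be negligible beside reward.

*Proof.* The upper bound is (6). For the rest it suffices to consider subsequences along which $R^*_N=O(\sqrt N)$, and we pass to further subsequences freely. Constants may depend on $K$ and on the subsequence. All $o(\cdot)$ terms are uniform in the state.

Put $\eta=\max_{j,k}\sum_{i\ne j}\omega_k(j,i)$. For reward probabilities $u_1,\dots,u_K$, write

$$\mu_{ji}=u_j\,\omega_1(j,i)+(1-u_j)\,\omega_0(j,i),\qquad\pi_j=\mu_{jj},\qquad\mu_j=\sum_{i\ne j}\mu_{ji}\le\eta .$$

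Then

$$E_n\Delta p_i=p_i\sum_{j\ne i}p_j(\pi_i-\pi_j)+\sum_{j\ne i}p_j\mu_{ji}-p_i\sum_jp_j\mu_j .\tag{12}$$

**(i) Nonspecific effects are of second order.** Reinforce only $i$, with probability $\frac12$. As in (9), $R^*_N\ge\frac18\min(N,1/\theta)$. By (12), $E_n\Delta p_i\le4\theta(1-p_i)-\mu_i$, so $N\mu_i\le1+8\theta R_N^*$. Since $i$ is arbitrary,

$$1/\theta=O(\sqrt N),\qquad \eta=O(\theta/\sqrt N)=O(\theta^2).\tag{13}$$

**(ii) All responses are treated alike to first order.** Fix $u$ with a unique maximum at $i$. Suppose that some $j\ne i$ maximizes $\pi$ for infinitely many $N$. Then $E_n\Delta p_j\ge-\eta$, so $Ep_j\ge1/(2K)$ on the first $1/(2K\eta)$ trials. Hence $R_N^*\ge\gamma\min(N,1/\eta)$. By (13) and $\theta\to0$, this is not $O(\sqrt N)$. So $\pi_i>\pi_j$ for all $j\ne i$ and all large $N$.

We may assume that each $\omega_k(j,j)/\theta$ converges. Then $\pi_j/\theta$ converges to an affine function $P_j(u_j)$. Giving all other responses reward probability zero, we see that $P_i(v)\ge P_j(v')$ whenever $i\ne j$ and $v>v'$. Thus the $P_j$ coincide and are nondecreasing. By (13) their largest value is 1. Therefore, for some $\tau\in[0,1]$ and all $j$,

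$$\omega_1(j,j)\sim\theta,\qquad\omega_0(j,j)/\theta\to\tau.$$

**(iii) We have $\tau<1$.** Suppose $\tau=1$. Let $i$ minimize $\omega_1(i,i)$, fix $T>0$, and take $u_i=1$ and $u_j=1-T\theta$ for $j\ne i$. Then $\pi_i-\pi_j\le o(\theta^2)$. For large $N$,

$$E_n\Delta p_i\le o(\theta^2)\,p_i(1-p_i)+\eta,\qquad E_n(\Delta p_i)^2\ge\tfrac14\theta^2p_i(1-p_i)^2-\eta^2 .$$

The second bound counts only the event that response $i$ occurs. It follows that $E_n\Delta[(1-p_i)^2]\ge-3\eta$. So $E(1-p_i)\ge\frac18$ on the first $1/(24\eta)$ trials. By (13),

$$R^*_N\ge\gamma T\theta\min(N,1/\eta)\ge\gamma T\sqrt N,$$

with $\gamma$ independent of $T$. For large $T$ this is a contradiction.

**(iv) The threshold must be met.** Suppose that $\omega_1(j,i)/\theta^2\to\frac12-\delta$ for some $i\ne j$ and some $\delta>0$. Choose a constant $c_0$ with $\eta\le c_0(1-\tau)\theta^2$, and take $m$ and $f$ from Lemma 2. Put $x=p_i/\theta$. Reinforce only $i$ when $x<m/2$, only $j$ when $x>2m$, and exactly $i$ and $j$ in between.

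Let $e_n=(1-p_j)1\{x\ge m/2\}$. The regret against $j$ on trial $n$ is at least $e_n-2m\theta$. Hence

$$E\sum_{n\le N}e_n\le R^*_N+2m\theta N=o(N).\tag{14}$$

Now consider the regret against $i$. Equation (12) gives the following bounds.

| Range | $u_i-r$ | Upper bound for $E_n\Delta x/\theta$ |
|---|---|---|
| $x<m/2$ | $1-o(1)$ | $(1-\tau)(x+c_0)+o(1)$ |
| $m/2\le x\le2m$ | $\ge0$ | $\frac12-\delta+Ce_n+o(1)$ |
| $x>2m$ | $\ge-1$ | $-(1-\tau)(x-c_0)+x(e_n+o(1))$ |

In the middle range we also have $|\Delta x|\le1$ and $E_n(\Delta x)^2\ge\theta x(1-o(1))$. Apply Lemma 2, using concavity in the outer ranges. In every state,

$$(1-\tau)\theta(u_i-r)-E_n\Delta f(x)\ge\theta\big(\gamma-Ce_n-o(1)\big).$$

Sum this, using (14) and $f=O(\log N)=o(\theta N)$. We obtain $R^*_N\ge\gamma N$, a contradiction. Therefore

$$\omega_1(j,i)\ge\big(\tfrac12-o(1)\big)\theta^2\qquad\text{for all }i\ne j.\tag{15}$$

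**(v) The constant.** Reinforce $i$ always and the other responses never. Then $\mu_i=\sum_{l\ne i}\omega_1(i,l)$, and (12) becomes

$$E_n\Delta p_i=(1-p_i)\big[(1-\tau)\theta p_i+o(\theta)\big]-\mu_i .$$

For fixed $h\in(0,1)$, concavity gives

$$E_n\Delta\log(p_i+h)\le(1-\tau+o(1))\,\theta(1-p_i)-\frac{\mu_i}{1+h}.$$

The sum of $E(1-p_i)$ over all trials is at most $R^*_N=o(N)$. So some trial after the first $(1-h)N$ has $E(1-p_i)=o(1)$. Sum up to that trial, let $N\to\infty$, and then let $h\to0$. With (15), this yields

$$
R_N^*\ge\frac{1-o(1)}{1-\tau}\cdot\frac{\log K+N\mu_i}{\theta}\ge\frac{1-o(1)}{1-\tau}\Big(\frac{\log K}\theta+\frac{(K-1)N\theta}2\Big).
$$

The inequality of arithmetic and geometric means proves the lower bound.

Asymptotic equality requires $\tau=0$, the stated value of $\theta$, and $\mu_i\sim(K-1)\theta^2/2$ for every $i$. With (15), these give (11). Every subsequence has a further subsequence along which this argument applies, so (11) holds along the whole sequence. ∎

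## CHAPTER V

### Simple Contingent Schedules That Change Occasionally

We return to (1), with $\theta=\alpha\theta_1$. The exploiting schedules above change often. In Norman's own experiment, each simple contingent schedule stayed in force for days. We show that the threshold is not needed in that situation.

Assume the following.

- $\theta_0=(1-\alpha)\theta_1$, a value we now call $\eta$, and $4\theta\le\epsilon$.
- All $u_n$ vanish outside a set $W$ on which $F_0\le\kappa F_1$ and $F_1\le\kappa F_0$, where $\kappa\ge1$.
- Generalization is narrow: for all $n$ and $t$, we have $|u_n(t')-u_n(t)|\le\epsilon\theta^2$ for $L(\cdot,t)$-almost every $t'$.

Let $F$ be the restriction of $\min(F_0,F_1)$ to $W$. For $0<q\le F(W)$ put

$$v_n=\max\{v:F(u_n\ge v)\ge q\},\qquad S_N=E\sum_{n<N}\min\Big(1,\frac{\|u_{n+1}-u_n\|_\infty}\epsilon\Big).$$

The changes counted by $S_N$ may depend on the history.

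**Theorem 4.** *Under these assumptions, for every $I_1$ and every such $q$,*

$$E\sum_{n\le N}(v_n-k_n)\le C\epsilon N+C\Big(\frac1{\epsilon q}+\frac{\log^2\theta}\theta\Big)\big(1+\theta^2N+S_N\big),$$

*where $C$ depends only on $\kappa$.*

*Proof.* Put $H=2^{16}$. We may assume $H\epsilon\le1$, so that $\epsilon\theta/2\le\eta\le\epsilon\theta$. We first study one trial, holding $u$ fixed and replacing $L(\cdot,t)$ by the point mass at $t$.

**The potential.** Let $g=v-u$ and $D=I(g^+)\ge v-r$. Put $d_j=2^jH\epsilon$ for $0\le j\le J$, where $J$ is the first index with $d_J\ge2$. Put $b_j=H\theta/d_j$, which lies in $[H\theta/4,\frac14]$. For $s,s'\in[-\epsilon,2\epsilon]$ define

$$A=\{g\le s\},\qquad B_j=\{g\le d_j+s'\},\qquad p_j=I(B_j),\qquad B_{-1}=\emptyset .$$

Then $A\subset B_0\subset\dots\subset B_J=X$. Call $j$ *rare* if $\eta\max_kF_k(B_j)\le\kappa H\theta^2$. With $\chi(p)=((1-2p)^+)^2$, define

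$$
\Phi=\sum_{j=0}^J\chi(p_{j-1})\log\frac{1+b_j}{p_j+b_j},\qquad
M=\max_{j\text{ rare}}\frac{I(A)}{p_j+16\kappa b_j},\qquad
V=\frac{128}\theta\Phi+\frac{1088\kappa H}{\epsilon q}(1-M).
$$

An empty maximum is zero. We have $0\le V\le V^*=C\big(1/(\epsilon q)+\theta^{-1}\log^2\theta\big)$.

Take $s,s'\in[0,\epsilon]$, and write $r_B=I(u1_B)/I(B)$. For $B=\{g\le d\}$ with $d\ge0$ and $I(B)>0$,

$$r_B-r=\int_{B^c}(r_B-u)\,dI\ge I((g-d)^+)\ge(D-d)^+.\tag{16}$$

Also $D\ge(1-p_j)d_j$.

**Drift of $\Phi$.** Fix $j$. Write $x=p_{j-1}$, $y=p_j$, and $l(y)=\log\frac{1+b_j}{y+b_j}$. The new values of $x$ and $y$ are at least $x+\xi$ and $y+\zeta$, where

$$\xi=\theta k(1_{B_{j-1}}(t)-x)-\eta x,\qquad\zeta=\theta k(1_{B_j}(t)-y)-\eta y+\nu_j,$$

and $\nu_j=\min\{H\theta^2,\eta F_0(B_j),\eta F_1(B_j)\}$. We have

$$E_n\xi\ge-\epsilon\theta x,\qquad E_n\xi^2\le4\theta^2x,\qquad E_n\zeta^2\le6\theta^2(y+b_j),\qquad\zeta\ge-y/2 .$$

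Since $\chi(x)l(y)$ is nonincreasing in each variable, we may use $\xi$ and $\zeta$ as the increments. Its expected change has three parts.

- The change in $\chi$ contributes at most $4\epsilon\theta+16\theta^2$. Here we use $-4\le\chi'\le0$, the Lipschitz constant 8 of $\chi'$, and $xl(y)\le1$.
- The product of the two changes contributes at most $8E_n|\xi\zeta|/(y+b_j)\le40\theta^2$.
- The change in $l$ contributes at most $-\chi(x)G_j+\epsilon\theta+6\theta^2/b_j$, where
$$G_j=\frac{\theta y(r_{B_j}-r)+\nu_j}{y+b_j}\ge0 .$$
Here we use $-\log(1+z)\le-z+z^2$ for $z\ge-\frac12$.

The error terms total at most $25\theta d_j/H$. If $x\ge\frac23$, the $j$th term of $\Phi$ vanishes both before and after the trial. Otherwise $j=0$ or $d_j\le6D$. Summing the geometric series gives

$$E_n\Delta\Phi\le-\sum_j\chi(p_{j-1})G_j+25\theta\epsilon+300\theta D/H.\tag{17}$$

**Drift of $M$.** If no index is rare, $M$ does not change. Otherwise choose the rare $j$ with the least denominator $Q=p_j+b$, where $b=16\kappa b_j$. If $Q'$ is the new value of this denominator, then

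$$Q'\,\Delta M\ge\theta k\big(1_A(t)-M1_{B_j}(t)\big)-(\theta k+\eta)Mb+\eta F_k(A)-M\eta F_k(B_j).$$

The first term vanishes unless $k=1$ and $t\in B_j$, and $Q'$ is constant on that event. Its expectation is at least $\theta Mb\,r_A$, since $r_A\ge r_{B_j}$. Using $|Q/Q'-1|\le3\theta/Q$ and (16), we obtain

$$E_n\Delta M\ge\frac{\theta M}Q\big[b(D-2\epsilon)-9\theta-2\kappa H\theta\big]+\frac{\eta q}{2Q}.$$

If $p_j\le\frac12$, then $bD\ge8\kappa H\theta$ and the bracket is nonnegative. Otherwise $Q\ge\frac12$ and the bracket is at least $-C\theta$. Hence

$$E_n\Delta M\ge\frac{\eta q}{2Q}-C\theta^2.\tag{18}$$

**Combining the drifts.** Suppose $D\ge4d_0$. Let $j$ be the first index with $p_j\ge b_j$. Then $\chi(p_{i-1})\ge\frac14$ for all $i\le j$. There are three cases.

1. If $d_j\le D/4$, then (16) gives $G_j\ge\theta D/4$.
2. Otherwise $j\ge1$, and $i=j-1$ has $p_i<b_i$ and $d_i>D/8$. Since $B_i\ne X$ is an upper level set of $u$, it lies in $W$. If $i$ is not rare, then $\nu_i=H\theta^2$ and $G_i\ge\theta D/16$.
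3. If this $i$ is rare, then $Q\le17\kappa b_i$, so $\eta q/(2Q)\ge\epsilon qD/(544\kappa H)$.

In each case (17) or (18) contributes $-2D$ or less to the drift of $V$. The last term of (17) contributes less than $D$. Allowing also for $D<4d_0$, we have in all states

$$E_n\Delta V\le-D+C\epsilon+C\theta^2/(\epsilon q).\tag{19}$$

**Generalization and changes of schedule.** Let $\bar V$ be the average of $V$ over $(s,s')\in[0,\epsilon]^2$. It also satisfies (19). Let $I^*$ be the update of $I_n$ without generalization, and put $\sigma=\epsilon\theta^2+2\|u_{n+1}-u_n\|_\infty$. Since $|v_{n+1}-v_n|\le\|u_{n+1}-u_n\|_\infty$, we have for every $d$

$$I^*(g_n\le d-\sigma)\le I_{n+1}(g_{n+1}\le d)\le I^*(g_n\le d+\sigma).$$

The same inequalities hold with $F_k$ in place of both measures.

Suppose $\sigma\le\epsilon$, and compare the values at $(I_{n+1},g_{n+1})$ with those at $(I^*,g_n)$. The new $\Phi(s')$ is at most the old $\Phi(s'-\sigma)$. The new $M(s,s')$ is at least the old $M(s-\sigma,s'+\sigma)$. These shifts raise the average $\bar V$ by at most $2V^*\sigma/\epsilon$. If $\sigma>\epsilon$, the increase is at most $V^*$. Adding these amounts to (19) and summing over $n$ proves the theorem. ∎

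**Corollary 2.** *Let $X=[0,1]$, let $F_0$ and $F_1$ have densities bounded above and away from zero, and let every $u_n$ be 1-Lipschitz. Take $\theta_0=(1-\alpha)\theta_1$, $\epsilon\le\frac1{16}$, and $\theta=\epsilon^{3/2}$, and let $L(\cdot,t)$ be supported within $\epsilon^4$ of $t$. Then*

$$E\sum_{n\le N}\big(\max u_n-k_n\big)\le C\Big(\epsilon N+\frac{1+S_N}{\epsilon^2}\Big),$$

*where $C$ depends only on the density bounds.*

*Proof.* If $q$ is a small multiple of $\epsilon$, then $v_n\ge\max u_n-\epsilon$. Apply Theorem 4. ∎

With fewer than $S$ changes of schedule, the choice $\epsilon=(S/N)^{1/3}/16$ gives regret $O(S^{1/3}N^{2/3})$. This matches, with no logarithmic factor, the order of the lower bound of Nguyen, Gaucher, and Vernade (2025) for arbitrary learners. Their upper bound has a factor $\log^2N$, but their algorithm needs no knowledge of $S$ and counts only significant changes. For an interval $A$ of length $\epsilon$, our parameters make $c$ of order $\sqrt\epsilon$, far below the threshold.

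## NOTES

¹ There is a close parallel among multiplicative algorithms, which are not linear in the response probabilities. Mortazavi, Lin, and Mehta (2024) prove an $N^{2/3}$ lower bound for one of them. Zimmert and Marinov (2024) recover order $\sqrt N$ with a bias that cancels a second-order term. The nonspecific effect of reward plays a similar part here, as does the bonus in the algorithm Exp3.P of Auer et al. (2002).

² The comparison is made along the history that actually occurred. It does not ask how the schedule would have reacted to a different learner.

³ The value $\frac12$ is suggested by Feller's (1951) test for whether a square-root diffusion can reach zero, though no diffusion approximation is used in the proofs. The exploiting schedule resembles Blough's (1966) reinforcement of the least frequent IRTs. We have not proved the lower bound of Theorem 2 for sets that are not closed, nor Theorem 3 for learning rates that stay bounded away from zero.
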